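# The Communication Complexity of Stable Linear Algorithms for Oscillatory Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel butterfly algorithm of Poulson, Demanet, Maxwell, and Ying applies a kernel $\exp(iN\Phi(x,y))$ to $n\asymp N^d$ quasi-uniform points on $p$ processes. With latency $\alpha$, inverse bandwidth $\beta$, and rank $r$, it communicates for time $O((\alpha+\beta rn/p)\log p)$. We show that the optimal communication time, among all stable linear algorithms with evenly distributed input, is
$$
\Theta\left(\Big(\alpha+\beta\frac np\Big)\left\lceil\frac{\log p}{\log(2+\beta n/(\alpha p))}\right\rceil\right).
$$
Here $\Phi$ is analytic with a mixed Hessian that is not everywhere singular, $\alpha\ge\beta$, and $p$ lies between a constant and a constant multiple of $n/\log^{2d}(\epsilon^{-1}\log N)$, where $\epsilon\le1/2$ is the accuracy. *Stable* means that the words which are sent or stored amplify rounding errors by a bounded factor on average. The lower bound allows cancellation, recomputation, coded messages, and unlimited memory, and it is false without stability. We also show that any linear circuit for the discrete Fourier transform needs $\Omega(n\log n)$ operations if its first-order mean-square roundoff is of the same order as that of the FFT. Lastly, we extend the parallel butterfly algorithm to arbitrary sparse point sets with $O(1)$ points per finest box, with balanced work and $O(1)$ messages per process per level.

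## 1. Introduction

We consider the sums
$$
f(x)=\sum_{y\in I_Y}K(x,y)g(y),\qquad x\in I_X,\qquad K(x,y)=e^{iN\Phi(x,y)},
$$
where $\Phi$ is real-valued, $N$ is a power of two, and $I_X,I_Y$ are sets of $n$ points in $X=Y=[0,1)^d$. The points are *quasi-uniform* if every dyadic cell of side $1/N$ contains between one and $C_0$ points of each set. An algorithm has *accuracy* $\epsilon$ if it applies a matrix $\tilde K$ whose entries are within $\epsilon$ of those of $K$. The dimension $d$ is fixed, and $\log$ has base two.

A *butterfly algorithm* [6, 14, 19] passes through levels $\ell=0,\dots,L$, where usually $L=\log N$. Let $\mathcal T_X(\ell)$ be the set of nonempty dyadic target boxes of side $2^{-\ell}$, and $\mathcal T_Y(\ell)$ the set of nonempty dyadic source boxes of side $2^{\ell-L}$. Each *block* $(A,B)\in\mathcal T_X(\ell)\times\mathcal T_Y(\ell)$ carries $r$ weights. They are computed linearly from the blocks which pair the parent of $A$ with the children of $B$. The sources determine level $0$, and level $L$ determines $f$.

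For quasi-uniform points, Poulson et al. [16] distributed this computation so that it runs in time
$$
O\left(r^2\frac{N^d}{p}\log N+\Big(\beta r\frac{N^d}{p}+\alpha\Big)\log p\right),\tag{1.1}
$$
and they posed the extension to sparse domains as a problem. We solve that problem, but our main question is how much communication the transform itself requires.

The classical logarithmic lower bounds do not answer this, even for the Fourier kernel. They apply to schedules of the FFT graph [3, 9, 10], or to exchanges which forward words unchanged [5]. These restrictions are now known to lose generality. The Fourier transform has circuits of size $o(n\log n)$ [15], and indeed of size $O(n\sqrt{\log n})$ by work of Alman (see [18]). Coding can also beat routing in undirected networks [20].

We will show that the classical tradeoff nevertheless binds every stable linear algorithm. The closest earlier result is Ailon's bound of $\Omega(\kappa^{-1}n\log n)$ operations for computing the Fourier transform through invertible intermediate maps of condition number at most $\kappa$ [1]. We bound communication as well as arithmetic, require no invertibility, and restrict only average sensitivities.

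### 1.1. Communication cost model

As in [16], a message of $w$ words takes time $\alpha+\beta w$, and a process can be sending one message and receiving one message at any moment.

A *linear algorithm* is a finite schedule, independent of $g$, with two kinds of steps.

- An *operation* creates a word $c_1z_1+c_2z_2$ from words $z_1,z_2$ of the same process. The complex constants are arbitrary.
- A *message* creates copies of some of the sender's words. The copies belong to the receiver, which may read them once the message is complete.

Memory is unlimited and no synchronization is assumed. Operations take no time unless we say otherwise, and precomputation is not charged. Each entry of $g$ starts on one process, and each entry of $\tilde Kg$ must end on some process.

Put $m=n/p$. An algorithm is *balanced* if no process starts with more than $\lambda m$ entries, where $\lambda\ge1$ is a constant. For quasi-uniform points we take $\lambda=2^dC_0$. The layout is otherwise arbitrary.

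We will use one standard scheduling fact. Suppose each process has at most $k$ messages, containing at most $w$ words in total, in each direction. Then all messages can be delivered in time
$$
2k\,(\alpha+\beta\lceil w/k\rceil).\tag{1.2}
$$
Indeed, cutting them into packets of at most $\lceil w/k\rceil$ words gives a bipartite multigraph of degree at most $2k$, which splits into $2k$ matchings by König's theorem.

### 1.2. Measuring stability

A *site* is a place where an error might enter: a product $c_iz_i$ in an operation, a copy made by a message, or a word as it stands after all steps at a given time. The value at a site $e$ is $a_e^Tg$ for some vector $a_e$. Adding one to that value changes the output by some vector $b_e$. The *sensitivity* of the site is
$$
\sigma_e=\frac{\|a_e\|_2\,\|b_e\|_2}{\sqrt n}.
$$
For white-noise input, $\sigma_e=1$ means that a relative error at $e$ does as much damage as the same relative error in one entry of $g$. Rescaling a word does not change its sensitivity. A word which is never used again has sensitivity zero.

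For $\kappa\ge1$, an algorithm is *$\kappa$-stable* if

- **(S1)** the transmitted copies have mean sensitivity at most $\kappa$, and
- **(S2)** at each time, the existing words have total sensitivity at most $\kappa n$.

Every word passed between stages of the radix-two FFT has sensitivity one. More generally, let $\mathsf A$ map the input to the words currently in use, and let $\mathsf B$ map those words to the output. If $\|\mathsf A\|_2\|\mathsf B\|_2\le\kappa\sqrt n$ throughout, then both conditions hold, whatever the memory. This is because
$$
\sum_e\|a_e\|_2\|b_e\|_2\le\|\mathsf A\|_F\|\mathsf B\|_F\le n\|\mathsf A\|_2\|\mathsf B\|_2 .
$$

### 1.3. Summary of results

Define
$$
h=\left\lceil\frac{\log p}{\log(2+\beta m/\alpha)}\right\rceil,\qquad T_*=(\alpha+\beta m)\,h.
$$

**Theorem 1.1.** *Let $\Phi$ be real-analytic near $[0,1]^{2d}$, with $\det\partial_x\partial_y\Phi\not\equiv0$, and let the points be quasi-uniform. Let $\alpha\ge\beta>0$ and $0<\epsilon\le1/2$, and let $Q$ be the least power of two with $Q\ge\log(\epsilon^{-1}\log N)$. There are positive constants $p_0,\kappa_0,c,C$, depending only on $d,\Phi,C_0$, such that for $p_0\le p\le(N/Q^2)^d$:*

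*(a) some balanced $\kappa_0$-stable linear algorithm has accuracy $\epsilon$ and communication time at most $CT_*$;*

*(b) every balanced $\kappa$-stable linear algorithm with accuracy $1/2$ takes time at least $cT_*/\kappa$.*

Thus, in this range, higher accuracy costs no additional communication. On the other hand, a stable algorithm with $O(\log p)$ rounds cannot avoid the term $\beta m\log p$ in (1.1); see Section 3.3.

For arithmetic, let $F$ be the number of operations and let $E=\sum\sigma_e^2$, summed over all products. Suppose every product receives an independent, centered relative error of variance $\mathbf u^2$, and the input is white noise. To first order, the root-mean-square error relative to the output is $\mathbf u\sqrt{nE}/\|\tilde K\|_F\asymp\mathbf u\sqrt{E/n}$.

**Theorem 1.2.** *For $\Phi$ and the points as in Theorem 1.1, and large $N$, every linear algorithm with accuracy $1/2$ satisfies $FE\ge c\,(n\log n)^2$.*

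The radix-two FFT has $F=E=n\log n$. It is therefore optimal, up to a constant, among linear algorithms which are as accurate as it is in this roundoff model. Any Fourier circuit of size $O(n\sqrt{\log n})$ has error $\Omega(\mathbf u\log^{3/4}n)$.

For sparse domains, let $\bar n$ be the mean number of blocks per level, with $L=\log N$. The sequential cost is then $O(r^2\bar n\log N)$.

**Theorem 1.3.** *Consider any rank-$r$ butterfly algorithm on point sets with $O(1)$ points per cell of side $1/N$, where any of the cells may be empty. Let $k=2^{dj}$, with $j$ an integer, $1\le j\le\log N$, and $k\le2^d\bar n/p$. With a suitable data distribution, the algorithm runs on $p$ processes, arithmetic included, in time*
$$
O\left(r^2\frac{\bar n}{p}\log N+\Big(\beta r\frac{\bar n}{p}+\alpha k\Big)\frac{\log N}{\log k}\right).
$$

For $j=1$ and any $p\le\bar n$, this is (1.1) with $\bar n$ in place of $N^d$ and $\log N$ in place of $\log p$.

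## 2. Parallelization

We first describe a stable butterfly algorithm with $O(n)$ weights per level at any accuracy. We then distribute it, and finally treat arbitrary point sets.

### 2.1. Equivalent sources on wide boxes

Assume the hypotheses of Theorem 1.1, and set $L=\log(N/Q)$. The side lengths of the two boxes in a block now have product $Q/N$. In each source box $B$, take the tensor grid $\{y_t^B\}$ with $q=C_1Q$ Chebyshev nodes of the first kind per direction. The integer constant $C_1$ is chosen below. Then $r=q^d$, and each level has $C_1^dN^d$ weights.

Let $\mathcal L_t^B$ be the Lagrange polynomials of this grid. On $[-1,1]$, discrete orthogonality of the Chebyshev polynomials $T_i$ gives
$$
\sum_t\mathcal L_t(y)^2=\frac1q\Big(1+2\sum_{i=1}^{q-1}T_i(y)^2\Big)\le2 .
$$
Hence $\sum_t\mathcal L_t^B(y)^2\le2^d$ on $B$, and the Lebesgue constant is at most $\Lambda=(2q)^{d/2}$.

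Let $x_A$ be the center of $A$. Define
$$
\psi_t^{AB}(y)=\mathcal L_t^B(y)\,\frac{K(x_A,y)}{K(x_A,y_t^B)}\quad(y\in B),
$$
and extend it by zero outside $B$. We use the source interpolation of [6] at every level:
$$
w_t^{XB}=\sum_{y\in I_Y}\psi_t^{XB}(y)g(y),\qquad
w_t^{AB}=\sum_{B',t'}\psi_t^{AB}(y_{t'}^{B'})\,w_{t'}^{A'B'}.
$$
Here $A'$ is the parent of $A$, and $B'$ runs over the children of $B$. The output at $x\in A\in\mathcal T_X(L)$ is $\sum_tK(x,y_t^Y)w_t^{AY}$.

**Lemma 2.1.** *If $C_1$ is large enough, this algorithm has accuracy $\epsilon$, and the weights of each level have total sensitivity $O(n)$.*

*Proof.* We control repeated interpolation by nested ellipses, following Börm, Börst, and Melenk [4]. Fix a chain of target boxes $X=A_0\supset\dots\supset A_L$, and put
$$
P_\ell G=\sum_{B\in\mathcal T_Y(\ell)}\sum_tG(y_t^B)\,\psi_t^{A_\ell B}.
$$
In the supremum norm, $\|P_\ell\|\le\Lambda$.

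For an interval $[a,b]$, consider the ellipse
$$
|z-a|+|z-b|\le(1+\gamma)(b-a),
$$
whose Bernstein parameter is $R_\gamma=1+\gamma+\sqrt{2\gamma+\gamma^2}$. By the triangle inequality, the $\gamma$-ellipse of a subinterval of at most half the length lies in the $\gamma/2$-ellipse of $[a,b]$. Fix $\gamma>0$ so small that $\Phi$ extends holomorphically to a neighborhood of the set where $x\in[0,1]^d$ and each coordinate of $y$ lies in the $\gamma$-ellipse of $[0,1]$.

Suppose a function on a box is holomorphic and bounded by $M$ whenever one coordinate ranges over its $\gamma$-ellipse and the others stay in the box. Bernstein's approximation theorem, applied one coordinate at a time, bounds its interpolation error by $C\Lambda R_\gamma^{-q}M$.

For $x\in A_j$, the function $K(x,\cdot)/K(x_{A_j},\cdot)$ meets this condition on each $B'\in\mathcal T_Y(j)$, with $M=e^{CQ}$. Indeed, its phase is real at the center of $B'$ and varies by $O(N\operatorname{diam}A_j\operatorname{diam}B')=O(Q)$.

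Now let $\ell>j$ and $B'\subset B\in\mathcal T_Y(\ell)$. On $B$, the function $P_\ell G$ is $K(x_{A_\ell},\cdot)$ times a polynomial of degree less than $q$ in each variable, and this polynomial is bounded by $\Lambda\|G\|$. By the nesting of the ellipses, it is bounded by $R_{\gamma/2}^q\Lambda\|G\|$ on the complex sets attached to $B'$. Therefore, for $x\in A_j$ and $j<\ell$ respectively,
$$
\|(P_j-I)K(x,\cdot)\|\le\eta,\qquad\|(P_j-I)P_\ell\|\le\eta,
$$
where $\eta=C\Lambda^2e^{CQ}(R_{\gamma/2}/R_\gamma)^q$. Since $2^{-Q}\le\epsilon/\log N$, we can fix $C_1$ so that
$$
\eta':=2\Lambda(L+1)\eta\le\epsilon/\sqrt r .
$$

Consider the identity
$$
P_i\cdots P_{\ell-1}-I=\sum_{j=i}^{\ell-1}P_i\cdots P_{j-1}(P_j-I).
$$
Multiplying on the right by $P_\ell$ and inducting on $\ell-i$ gives
$$
\|P_i\cdots P_\ell-P_\ell\|\le\eta',\qquad\|P_i\cdots P_\ell\|\le2\Lambda.\tag{2.1}
$$
The same identity then gives
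$$
\|P_i\cdots P_LK(x,\cdot)-K(x,\cdot)\|\le\eta'\qquad(x\in A_L).\tag{2.2}
$$
As $\tilde K(x,\cdot)=P_0\cdots P_LK(x,\cdot)$, the accuracy follows.

Now consider the weight $w_t^{AB}$ at level $\ell$. Its vector $a_t$ is the restriction of $P_0\cdots P_{\ell-1}\psi_t^{AB}$ to the sources, and it vanishes outside $B$. Since $\psi_t^{AB}$ is $P_\ell$ applied to the indicator of a node, (2.1) gives $|a_t(y)-\psi_t^{AB}(y)|\le r^{-1/2}$. Thus
$$
\sum_t|a_t(y)|^2\le(2^{d/2}+1)^2 .
$$
Its vector $b_t$ vanishes outside $A$. For $x\in A$, using the chain through $x$, we have $b_t(x)=(P_{\ell+1}\cdots P_LK(x,\cdot))(y_t^B)$. So $|b_t(x)|\le3/2$ by (2.2).

Summing over the level gives
$$
\sum\sigma_e^2\le\frac Cn\sum_{A,B}|I_X\cap A|\,|I_Y\cap B|=Cn .
$$
There are $O(n)$ weights, so Cauchy–Schwarz completes the proof. ∎

### 2.2. Algorithm for quasi-uniform points

We combine the digit reversal of [16] with the higher-radix exchanges familiar from parallel FFTs [17].

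*Proof of Theorem 1.1(a).* Use only $p'=2^{dt}$ processes, where $p'$ is the largest power of $2^d$ not exceeding $p$. Each holds $b=2^{d(L-t)}$ blocks. The restriction on $p$ gives $b\ge Q^d\ge2^d$, and so $b^2\ge bQ^d\ge m/C_0$. Also $rb=O(m)$.

Write boxes as strings of base-$2^d$ digits, coarsest first. Give the block with target string $\xi_1\cdots\xi_\ell$ and source string $s_1\cdots s_{L-\ell}$ the label
$$
s_1\cdots s_{L-\ell}\;\xi_\ell\cdots\xi_1 .
$$
The first $t$ digits name its process, so the input is balanced. The step from level $\ell$ to level $\ell+1$ only mixes labels which agree outside position $L-\ell$. The first $L-t$ steps are therefore local.

Let $j$ be the largest integer with
$$
1\le j\le\min(t,L-t),\qquad2^{dj}\le2^d(2+\beta m/\alpha).
$$
Perform the remaining $t$ steps in groups of at most $j$. For each group, an all-to-all exchange swaps the relevant digit positions with local ones. The steps are then performed locally, and a second exchange swaps the positions back. Each exchange uses teams of at most $2^{dj}$ processes and costs $O(2^{dj}\alpha+\beta rb)=O(\alpha+\beta m)$.

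There are $2\lceil t/j\rceil$ exchanges, and we check that this is $O(h)$.

- If $j=t$, this is immediate.
- If $j=L-t$, then $dj=\log b\ge c\log(2+m)$, and $m\ge\beta m/\alpha$.
- Otherwise, maximality gives $2^{dj}>2+\beta m/\alpha$.

During an exchange, the words still in use are the weights of one level, so Lemma 2.1 gives (S2). The outputs have sensitivity at most $3/2$. Each exchange transmits at least half of the $C_1^dN^d$ weights of a level, each at most once, so the lemma also gives (S1). ∎

With tensor-product translations, the algorithm performs $O(m(Q\log N+Q^d))$ operations per process.

### 2.3. Algorithm for arbitrary points

When boxes may be empty, assigning blocks by their leading digits can leave most processes idle. Balancing each level separately can force one process to exchange messages with very many others. We avoid both problems by letting each level share a fraction of its load with its neighbors, an idea borrowed from fractional cascading [7].

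*Proof of Theorem 1.3.* Let $n_\ell$ be the number of blocks at level $\ell$, and put $\mathcal W=\sum_\ell n_\ell=(L+1)\bar n$. Choose a residue class modulo $j$ whose levels contain at most $\mathcal W/j$ blocks. Together with $0$ and $L$, these levels form a sequence $0=\ell_0<\dots<\ell_s=L$, with gaps at most $j$ and $s=O(L/j)$.

The *tasks* of stage $i$ are the pairs
$$
(A,B)\in V_i=\mathcal T_X(\ell_{i-1})\times\mathcal T_Y(\ell_i).
$$
A task carries the blocks inside $A\times B$ from level $\ell_{i-1}$ to level $\ell_i$. It has at most $k$ blocks on each level. Thus it receives from at most $k$ tasks and sends to at most $k$ tasks.

*Ordering.* Order source strings lexicographically. Order target strings lexicographically after reversing their digits. Order tasks by target first and source second.

For a string $c$ of $\ell_i-\ell_{i-1}$ digits, define a partial map from $V_i$ to $V_{i+1}$ by
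$$
\phi_c(A,B)=(Ac,B^+).
$$
It is defined when the box $Ac$ is nonempty, and $B^+$ is the ancestor of $B$ in $\mathcal T_Y(\ell_{i+1})$. Discard the maps with empty domain. The remaining maps, at most $k$ in number, describe all transfers between the two stages.

Each $\phi_c$ is nondecreasing. Its image consists of all tasks whose target string ends in $c$, and these form an interval because of the digit reversal. Hence $\phi_c$ takes intervals to intervals. Extend it in any way to a nondecreasing map $\bar\phi_c$ on all of $V_i$. Preimages of intervals under $\bar\phi_c$ are intervals.

*Smoothing.* A task has three costs: its numbers of blocks, of incoming transfers, and of outgoing transfers. Let $\nu(v)$ be the mean of its three shares of the stage totals, with $0/0=0$. Then $\nu(V_i)\le1$. Define a mass $\omega$ by
$$
\omega(v)=\nu(v)+\frac1{4k}\Big(\sum_c\omega\big(\bar\phi_c^{-1}(v)\big)+\sum_c\omega\big(\phi_c(v)\big)\Big).\tag{2.3}
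$$
The first sum runs over the maps from the preceding stage, and the second over the maps defined at $v$.

When summed over $v\in V_i$, the two sums count each task of $V_{i-1}$ and each task of $V_{i+1}$ at most $k$ times. So the linear operator on the right has norm at most $1/2$ in the norm $\max_i\sum_{v\in V_i}|\omega(v)|$. Its Neumann series gives a solution with $\omega\ge\nu$ and $\omega(V_i)\le2$.

*Partitioning.* Put $M=8/p$. Cut each $V_i$, from left to right, into longest possible intervals of mass at most $M$. A task of mass greater than $M$ forms a part by itself. Any two consecutive parts have total mass greater than $M$. It follows that there are at most $p$ parts, and that an interval $J$ meets at most $2\omega(J)/M+3$ of them. Give each part of the stage to a different process.

If a part $I$ has mass at most $M$, summing (2.3) over $I$ gives
$$
\sum_c\omega(\phi_c(I))\le4kM,\qquad\sum_c\omega(\bar\phi_c^{-1}(I))\le4kM .
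$$
Each sum involves at most $k$ intervals. Hence $I$ sends to at most $11k$ parts and receives from at most $11k$ parts. It also bears at most a fraction $24/p$ of each of the three costs. Any other part is a single task, with $O(jk)$ blocks and at most $k$ transfers in each direction.

*Cost.* Run the stages in order, combining all transfers between a pair of processes into one message. The arithmetic, including initialization and final evaluation, takes time $O(r^2(\mathcal W/p+kL))$. By (1.2), the exchange after stage $i$ takes time
$$
O\big(\alpha k+\beta r(n_{\ell_i}/p+k)\big).
$$
Summing over $0<i<s$ and using $k\le2^d\bar n/p$ proves the theorem. ∎

## 3. Lower bounds

We now consider an arbitrary linear algorithm. We write $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values. For $n\times n$ matrices, $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$.

### 3.1. A transport inequality

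A *path* from an input $y$ to an output $x$ is a chain of words, each formed from the previous one by an operation or a message. Its weight is the product of the coefficients along it. The entry $\tilde K_{xy}$ is the total weight of these paths. The product $b_e(x)a_e(y)$ is the total weight of those passing through the site $e$.

Suppose the inputs and outputs have positions $\pi(y),\pi(x)$ in a space with a pseudometric $\rho$. Let $\mathcal S$ be a finite family of sites, each assigned two endpoints $e^-,e^+$ in that space. We say that $\mathcal S$ *tracks* the algorithm if, on every path from $y$ to $x$, the steps $e^-\to e^+$ of its sites in $\mathcal S$ form a walk from $\pi(y)$ to $\pi(x)$. For example, the transmitted copies track the algorithm on the set of processes.

**Lemma 3.1.** *If $\mathcal S$ tracks the algorithm, then*
$$
\Big\|\big[\rho(\pi(x),\pi(y))\,\tilde K_{xy}\big]_{x,y}\Big\|_*\le\sum_{e\in\mathcal S}\rho(e^-,e^+)\,\|a_e\|_2\|b_e\|_2 .
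$$

*Proof.* Put $\theta_e(y)=\rho(\pi(y),e^+)-\rho(\pi(y),e^-)$. Along any path from $y$ to $x$, these numbers telescope to $\rho(\pi(y),\pi(x))$. Multiplying by the weight of the path and summing over all paths gives
$$
\rho(\pi(x),\pi(y))\,\tilde K_{xy}=\sum_{e\in\mathcal S}b_e(x)\,\theta_e(y)a_e(y).
$$
Since $\theta_e$ does not depend on $x$, each term is a matrix of rank at most one. Since $|\theta_e(y)|\le\rho(e^-,e^+)$, its nuclear norm is at most $\rho(e^-,e^+)\|a_e\|_2\|b_e\|_2$. ∎

The weights may be complex and may cancel. The identity in the proof is a form of Tellegen's theorem for signal-flow graphs [8]. Products of forward and backward coefficients also underlie Ailon's potential [1], and the use of distances comes from multicommodity flow [13].

The lemma also limits network coding. Suppose a linear algorithm on an undirected network delivers $D_i$ words from $s_i$ to $t_i$, so that $\tilde K=I$. Suppose it sends at most $u_l$ words over link $l$, each with $\|a_e\|_2\|b_e\|_2\le\kappa$. For any nonnegative link lengths, with $\rho$ the shortest-path distance, the lemma gives
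$$
\sum_iD_i\,\rho(s_i,t_i)\le\kappa\sum_lu_l\operatorname{length}(l).
$$
By linear programming duality, the demands $D_i/\kappa$ can be fractionally routed within the capacities $u_l$. So such a code gains at most a factor $\kappa$ over routing.

### 3.2. Flat matrices

Call an $n\times n$ matrix *$\mu$-flat* if its entries have modulus at most $2$ and its nuclear norm is at least $\mu n^{3/2}$. Necessarily $\mu\le2$. The Fourier matrix is $1$-flat.

**Lemma 3.2.** *Let $\Phi$ and the points be as in Theorem 1.1. There is $\mu=\mu(d,\Phi,C_0)>0$ such that, for large $N$, every $\tilde K$ with accuracy $1/2$ is $\mu$-flat.*

*Proof.* Choose fixed interior dyadic cubes $X_0,Y_0$ such that the mixed Hessian is nonsingular near the closure of $X_0\times Y_0$. Hörmander's theorem [11] states that the operator from $L^2(Y_0)$ to $L^2(X_0)$ with kernel $e^{iN\Phi}$ then has norm $O(N^{-d/2})$.

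Select one target in each cell of $X_0$ and one source in each cell of $Y_0$. Let $Z$ agree with $K$ on the selected pairs and vanish elsewhere. Write the selected points in the cells of $x$ and $y$ as $x+\xi(x)/N$ and $y+\zeta(y)/N$, where $\xi,\zeta\in[-1,1]^d$.

As a function of $(x,\xi,y,\zeta)$, the ratio
$$
K(x+\xi/N,\,y+\zeta/N)/K(x,y)
$$
has derivatives of every order bounded uniformly in $N$. After multiplication by a fixed smooth cutoff, it therefore has a Fourier series whose coefficients have absolute sum $O(1)$. When we substitute $\xi(x)$ and $\zeta(y)$, each Fourier mode becomes a unimodular function of $x$ times one of $y$. Multiplying a kernel by such a product preserves its operator norm.

It follows that the piecewise constant kernel $K(x+\xi(x)/N,y+\zeta(y)/N)$ has operator norm $O(N^{-d/2})$. That norm equals $N^{-d}\|Z\|_2$, so $\|Z\|_2=O(\sqrt n)$.

On each of the $\Omega(n^2)$ selected pairs, $\operatorname{Re}(\overline{Z_{xy}}\tilde K_{xy})\ge1/2$. Thus
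$$
\|\tilde K\|_*\ge\frac{\operatorname{Re}\operatorname{tr}(Z^*\tilde K)}{\|Z\|_2}=\Omega(n^{3/2}).\qquad∎
$$

**Lemma 3.3.** *Let $\tilde K$ be $\mu$-flat and let $p\ge(16\lambda/\mu^2)^2$. Suppose $\mathcal S$ tracks the algorithm on a graph of degree at most $\Delta$, where $\Delta\ge1$. Suppose also that each site joins adjacent vertices and that each vertex holds at most $\lambda m$ inputs. Then*
$$
\sum_{e\in\mathcal S}\sigma_e\ge\frac{\mu n}4\left\lceil\frac{\log p}{\log(\Delta+1)}\right\rceil.
$$

*Proof.* Put $z=\log p/\log(\Delta+1)$ and $t=1+\lfloor z/2\rfloor$, so that $2t\ge\lceil z\rceil$. Let $\rho$ be the minimum of $t$ and the graph distance.

A ball of radius $t-1$ has at most $(\Delta+1)^{t-1}\le\sqrt p$ vertices. Each output therefore has at most $\lambda n/\sqrt p\le\mu^2n/16$ inputs at distance less than $t$. Hence the matrix $[(t-\rho)\tilde K_{xy}]$ has Frobenius norm at most $t\mu n/2$, and nuclear norm at most $t\mu n^{3/2}/2$.

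Subtracting this matrix from $t\tilde K$ shows that $\|[\rho\,\tilde K_{xy}]\|_*\ge t\mu n^{3/2}/2$. Now apply Lemma 3.1 and divide by $\sqrt n$. ∎

### 3.3. Latency and bandwidth

Theorem 1.1(b) follows from Lemma 3.2 and the next statement, which uses no other property of the kernel.

**Theorem 3.4.** *Let $\alpha,\beta>0$, let $\tilde K$ be $\mu$-flat, and let $p\ge(16\lambda/\mu^2)^2$. Every balanced $\kappa$-stable linear algorithm for $\tilde K$ takes time*
$$
T\ge\frac{\mu}{32\kappa}\,T_* .
$$
*Condition (S2) is not needed if $\beta m/\alpha\ge\log p$.*

*Proof.* Put $z=\beta m/\alpha$.

*The case $z\le1$.* Since $\|\tilde K\|_F\ge\mu n$, some row has at least $\mu^2n/4$ nonzero entries. That output depends on inputs from at least $\mu^2p/(4\lambda)\ge\sqrt p$ processes.

A process completes at most one reception in any interval $(t-\alpha,t]$, and that message began by time $t-\alpha$. By induction, its words at time $t$ depend on the inputs of at most $2^{\lfloor t/\alpha\rfloor}$ processes. Hence $T\ge\frac\alpha2\log p\ge T_*/8$, which suffices.

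*The case $z>1$.* Put $\tau=\beta m$ and divide time into the epochs $[0,\tau],(\tau,2\tau],\dots$. Form a graph on the pairs $(v,i)$, where $v$ is a process and $i$ is an epoch. Place the inputs in the first epoch and the outputs in the last. Let $\mathcal S$ consist of the following sites, which define the edges.

- A copy sent from $v$ to $v'$, in a message beginning in epoch $i$, joins $(v,i)$ to $(v',i)$.
- A word belonging to $v$ at a time $i\tau<T$, with $i\ge1$, joins $(v,i)$ to $(v,i+1)$.

A path changes its process or epoch only at these sites, so $\mathcal S$ tracks the algorithm. In one epoch, a process begins at most $z+1$ sends and $z+1$ receptions. We may therefore take $\Delta=2z+4$, and then $\Delta+1\le(2+z)^2$. Lemma 3.3 gives
$$
\sum_{e\in\mathcal S}\sigma_e\ge\frac{\mu nh}{8}.
$$

At most $pT/\beta=nT/\tau$ words are transmitted, and there are fewer than $T/\tau$ epoch boundaries. By (S1) and (S2), the same sum is at most $2\kappa nT/\tau$. Thus
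$$
T\ge\frac{\mu\tau h}{16\kappa}\ge\frac{\mu T_*}{32\kappa}.
$$

*The case $z\ge\log p$, without (S2).* We may assume that $T\le\tau h$, as otherwise the claim holds. Join two processes if a message passes between them. This graph has degree at most $2T/\alpha\le2z(z+1)\le(2+z)^3-1$. Lemma 3.3, applied to the transmitted copies alone, gives $\kappa nT/\tau\ge\mu nh/12$. This again implies the claim. ∎

To compare with (1.1), consider a balanced $\kappa$-stable algorithm which runs in $S$ rounds. In each round, a process sends and receives at most one message, and local work takes place between rounds. Let $W$ be the sum over the rounds of the longest message length.

Stability of such an algorithm does not depend on $\alpha$ and $\beta$. So Theorem 3.4 gives, for every $z>0$,
$$
\frac Sz+\frac Wm\ge\frac\mu{32\kappa}\cdot\frac{\log p}{\log(2+z)}.
$$
If $S=O(\log p)$ and $\kappa/\mu=O(1)$, taking $z$ to be a large constant yields $W=\Omega(m\log p)$.

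### 3.4. Arithmetic and roundoff

A word may be read many times without error, so the graph of operations need not have bounded degree. We therefore replace distance by the Kalton–Peck map [12],
$$
\mathcal H(a)_y=a_y\ln\frac{\|a\|_2}{|a_y|},
$$
with value zero where $a_y=0$. It satisfies $\mathcal H(ca)=c\,\mathcal H(a)$ and vanishes on coordinate vectors.

*Proof of Theorem 1.2.* We first verify the Kalton–Peck inequality in the form
$$
\|\mathcal H(u+v)-\mathcal H(u)-\mathcal H(v)\|_2\le4R,\qquad R^2=\|u\|_2^2+\|v\|_2^2.\tag{3.1}
$$
Assume $R>0$, and let $\chi_y=(|u_y|^2+|v_y|^2)^{1/2}/R$, so that $\|\chi\|_2=1$. Coordinates with $\chi_y=0$ can be ignored. For $a\in\{u,v,u+v\}$, write $|a_y|=\sqrt2R\chi_ys_y$ and $\|a\|_2=\sqrt2Rs$, where $s_y,s\in[0,1]$. Then
$$
\mathcal H(a)_y=-a_y\ln\chi_y+a_y\ln s-a_y\ln s_y .
$$
The first term is linear in $a$ and cancels in (3.1). Since $s|\ln s|\le1/e$, each other term has norm at most $\sqrt2R/e$. As $6\sqrt2/e<4$, this proves (3.1).

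For an operation $z=c_1z_1+c_2z_2$, we can thus write
$$
\mathcal H(a_z)=c_1\mathcal H(a_{z_1})+c_2\mathcal H(a_{z_2})+\delta_z,\qquad\|\delta_z\|_2\le4R_z,
$$
where $R_z^2=\|c_1a_{z_1}\|_2^2+\|c_2a_{z_2}\|_2^2$. This is the recurrence of the algorithm itself, with zero input and with $\delta_z$ injected at $z$. Applying $\mathcal H$ to each row of $\tilde K$, we obtain
$$
\mathcal H(\tilde K)=\sum_zb_z\delta_z^T .
$$
Since $\sum_z\|b_z\|_2^2R_z^2=nE$, Cauchy–Schwarz gives $\|\mathcal H(\tilde K)\|_*\le4\sqrt{nFE}$.

On the other hand, $\tilde K$ is $\mu$-flat by Lemma 3.2. Write $|\tilde K_{xy}|=2s_{xy}$ and $\|\tilde K_{x\cdot}\|_2=2\sqrt n\,s_x$, where $s_{xy},s_x\in[0,1]$. Then
$$
\mathcal H(\tilde K)_{xy}=\tfrac12(\ln n)\tilde K_{xy}+\tilde K_{xy}(\ln s_x-\ln s_{xy}).
$$
Each row of the last term has norm at most $4\sqrt n/e$, so that term has nuclear norm at most $2n^{3/2}$. Combining the two estimates gives
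$$
\sqrt{FE}\ge\frac n8\,(\mu\ln n-4).\qquad∎
$$

### 3.5. Dropping stability

Ye [18, Theorem 14.2] proves that the Fourier matrix of order $p$ is a product of $O(\sqrt{\log p})$ complex matrices with $O(p\sqrt{\log p})$ nonzero entries in total. This has the following consequence.

**Proposition 3.5.** *Let $2\le p\le n$ be powers of two and let $\alpha\ge\beta$. A balanced linear algorithm applies the Fourier matrix of order $n$ exactly, in communication time $O(\alpha\log^2p+\beta m\sqrt{\log p})$.*

*Proof.* Distribute the input cyclically. After local work, one Cooley–Tukey splitting leaves $m$ Fourier transforms of order $p$, each with one input on every process.

In Ye's circuit, replace large fan-ins and fan-outs by balanced binary trees. The result has bounded degree, $O(p\sqrt{\log p})$ nodes, and depth $D=O(\log^{3/2}p)$. Give each process its input node and $O(\sqrt{\log p})$ other nodes.

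Split the $m$ transforms into $D$ batches of size at most $\lceil m/D\rceil$. A node at depth $i$ treats batch $j$ in step $i+j$ and sends the results to its successors. There are $O(D)$ steps. By (1.2), each takes time $O(\sqrt{\log p}\,(\alpha+\beta m/D))$. ∎

When $\beta m/\alpha=\log^2p$, this time is $O(\beta m\sqrt{\log p})$, whereas $T_*\asymp\beta m\log p/\log\log p$. So Theorem 1.1(b) fails without its dependence on $\kappa$. The theorem also shows that every balanced linear algorithm this fast has $\kappa=\Omega(\sqrt{\log p}/\log\log p)$.

## 4. Conclusions and future work

Under the hypotheses of Theorem 1.1, stable linear evaluation of an oscillatory transform requires communication time $\Theta(T_*)$, and a butterfly algorithm with wide boxes and a suitable radix attains it. The lower bound comes from Lemma 3.1, which measures how far any linear algorithm must move its data in terms of the sensitivities of the words it moves. On sparse domains, digit reversal and a smoothed load give balanced work with a bounded number of messages per process at each level.

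Several questions remain. We have not determined the optimal time as $\kappa$ grows, and Theorem 3.4 loses its logarithmic factor once $\kappa$ reaches $h$. We also do not claim that Theorem 1.3 is optimal for every point set. Lastly, the upward and downward passes of the directional fast multipole method [2] pair boxes with cones of directions, much as in Section 2.3. Scheduling the translations between those two passes at the same cost is left open.
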